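# A Short Proof of the Primal Feasibility Bound for Dual-Smoothed Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short, self-contained proof of the primal feasibility bound behind the time–data tradeoff of Bruer, Tropp, Cevher, and Becker. We derive one inequality from strong convexity and complete the square in it twice. The argument needs no convex conjugates and no convergence theorem for accelerated methods. It improves the factor $1/k$ to $1/(k+2)$, and it also bounds the distance from each primal iterate to the solution. The original statement overlooks one degenerate case, an inactive constraint. We show that the bound fails in that case and holds in every other.**

***Index Terms*—Accelerated gradient methods, dual smoothing, primal feasibility, regularized regression, strong convexity**

## I. Motivation

DUAL METHODS iterate on multipliers, but their users care about the primal estimates produced along the way. Bruer et al. [1] apply the Auslender–Teboulle method [2] to the dual of a regression problem with a $\mu$-strongly convex regularizer and the constraint $\|Ax-b\|\le\epsilon$. Their main theorem [1, Thm. IV.5] states that the primal iterates satisfy

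$$\bigl|\,\|Ax_k-b\|-\epsilon\,\bigr|\le\frac{2\|A\|^2\|z^\star\|}{\mu k},\tag{1}$$

where $z^\star$ is an optimal dual point. This estimate is what converts extra smoothing into fewer iterations.

The proof in [1] passes through the dual objective gap and relies on an external theorem to control that gap. We take a more direct route:

> *When the constraint is active, the optimal residual has length exactly $\epsilon$. It is therefore enough to track the distance to the primal solution, and strong convexity does this directly.*

### A. Related Work and Our Contributions

The usual way to obtain a primal rate of $O(1/k)$ is to start from a dual rate of $O(1/k^2)$; see Beck and Teboulle [3] and Lu and Johansson [4]. The standard dual rate [2], [5], [6] concerns the main dual iterates $z_k$. The point $x_k$ in (1), however, is computed from the auxiliary point $y_k$ at which the gradient is evaluated. The proof in [1] quotes the dual rate at $y_k$, a step that requires a further argument.

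Kim and Fessler [7] analyze the points $y_k$ for unconstrained smooth problems. Wu et al. [8] prove an $O(1/k^2)$ rate at these points for a smooth objective over a closed convex set. Their work is the closest to ours in its aim, and our inequality (12) uses the same weighted pair of inequalities as their Proposition 6.

Our other ingredients also have precedents. Lemma III.1 is a primal form of the standard interpolation inequality for smooth convex functions [9]. The function $\psi$ below is familiar from potential-function analyses of the optimized gradient method [10]. Our energy contains the same three kinds of terms as the Lyapunov function of Upadhyaya et al. [11, Def. 3.1] for a different algorithm, Prox-ITEM, with their strong convexity parameter set to zero.

Our contribution is to arrange these ideas into a complete proof of (1), with its stated constant, in which a single inequality yields both the decay of the energy and the error bound.

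### B. Roadmap to the Feasibility Bound

Section II fixes the problem and the algorithm. Sections III and IV extract what we need from the regularizer and from the shrinkage step. Section V states the theorem, and Appendix A proves it. Appendix B, on which nothing else depends, justifies the dual estimate quoted in [1].

## II. The Dual-Smoothed Problem

In this section, we set up the notation and record the textbook facts that we use.

### A. The Primal and Dual Problems

Let $f_\mu:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, closed, and $\mu$-strongly convex. Fix a nonzero matrix $A\in\mathbb R^{m\times d}$, a vector $b\in\mathbb R^m$, and $\epsilon\ge0$. The primal problem is to minimize $f_\mu(x)$ subject to $\|Ax-b\|\le\epsilon$. Put

$$L:=\|A\|^2/\mu,\qquad \ell(x,y):=f_\mu(x)+\langle y,\,b-Ax\rangle,\qquad H(y):=\epsilon\|y\|.$$

**Fact II.1** (Quadratic growth [12, Thm. 5.25])**.** *A proper, closed, $\mu$-strongly convex function $\varphi$ has a unique minimizer $\hat x$, and $\varphi(x)-\varphi(\hat x)\ge\frac\mu2\|x-\hat x\|^2$ for all $x$.*

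Thus $\ell(\cdot,y)$ has a unique minimizer $x_y$, and

$$\ell(x,y)-\ell(x_y,y)\ \ge\ \frac\mu2\|x-x_y\|^2\ \ge\ \frac1{2L}\|A(x-x_y)\|^2.\tag{2}$$

The dual problem is to maximize $g(y):=\ell(x_y,y)-H(y)$. As in [1], we assume that it has a maximizer $z^\star$. We write $x^\star:=x_{z^\star}$.

### B. Shrinkage

The subdifferential $\partial H(z)$ equals $\{\epsilon z/\|z\|\}$ for $z\ne0$, and it is the closed ball of radius $\epsilon$ for $z=0$. Like every convex subdifferential, it is monotone: $\langle\xi-\xi',z-z'\rangle\ge0$ whenever $\xi\in\partial H(z)$ and $\xi'\in\partial H(z')$.

Let $\operatorname{Shrink}(q,\tau)$ equal $0$ if $\|q\|\le\tau$, and $(1-\tau/\|q\|)\,q$ otherwise. From this formula, for $t>0$,

$$p=\operatorname{Shrink}(q,t\epsilon)\quad\Longrightarrow\quad (q-p)/t\in\partial H(p).\tag{3}$$

### C. The Algorithm

**Algorithm 1. Auslender–Teboulle**

1. $z_0\leftarrow0,\quad\bar z_0\leftarrow0,\quad\theta_0\leftarrow1$
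2. **for** $k=0,1,2,\dots$ **do**
3. $\quad y_k\leftarrow(1-\theta_k)z_k+\theta_k\bar z_k$
4. $\quad x_k\leftarrow\arg\min_x\ell(x,y_k)$
5. $\quad\bar z_{k+1}\leftarrow\operatorname{Shrink}\bigl(\bar z_k+(b-Ax_k)/(L\theta_k),\ \epsilon/(L\theta_k)\bigr)$
6. $\quad z_{k+1}\leftarrow(1-\theta_k)z_k+\theta_k\bar z_{k+1}$
7. $\quad\theta_{k+1}\leftarrow2/\bigl(1+(1+4/\theta_k^2)^{1/2}\bigr)$
8. **end for**

Line 7 gives $\theta_{k+1}^{-2}-\theta_{k+1}^{-1}=\theta_k^{-2}$ and $\theta_{k+1}^{-1}\ge\theta_k^{-1}+\frac12$. Hence

$$\theta_{k+1}^2=(1-\theta_{k+1})\,\theta_k^2,\qquad 0<\theta_k\le\frac2{k+2}.\tag{4}$$

*Remark II.2.* The listing in [1] prints $f$ for $f_\mu$, $\theta$ for $\theta_k$, and a minus sign before $b-Ax_k$ in line 5. The plus sign is the ascent direction prescribed by the gradient mapping in [1, Sec. IV-D]. The printed sign cannot be intended: for $f_\mu(x)=x^2/2$, $A=b=\mu=1$, and $\epsilon=0$, it keeps every $x_k\le0$, although the only feasible point is $1$.

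## III. A Convexity Inequality

In this section, we rewrite (2) in coordinates centered at the solution. For $y\in\mathbb R^m$, define

$$r(y):=\frac{A(x_y-x^\star)}{L},\qquad y^+:=y-r(y),$$

$$D(y):=\frac2L\bigl[\ell(x^\star,y)-\ell(x_y,y)\bigr],\qquad\psi(y):=D(y)-\|r(y)\|^2.$$

The functions $r$, $D$, and $\psi$ vanish at $z^\star$. Taking $x=x^\star$ in (2) shows that

$$D(y)\ge\frac\mu L\|x_y-x^\star\|^2\qquad\text{and}\qquad\psi(y)\ge0.\tag{5}$$

Our goal is therefore to bound $D(y_k)$.

**Lemma III.1** (Convexity)**.** *For all $y,u\in\mathbb R^m$,*

$$\psi(y)\le\psi(u)+2\langle r(y),\,y^+-u^+\rangle.$$

*Proof:* Since $\ell$ is affine in its second argument,

$$D(y)-D(u)=2\langle r(y),y-u\rangle-\frac2L\bigl[\ell(x_y,u)-\ell(x_u,u)\bigr].$$

Applying (2) to the bracket gives

$$D(y)-D(u)\le2\langle r(y),y-u\rangle-\|r(y)-r(u)\|^2.\tag{6}$$

Subtract $\|r(y)\|^2-\|r(u)\|^2$ from both sides. ∎

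## IV. A Monotonicity Inequality

In this section, we reduce the effect of shrinkage to the sign of one inner product. We begin with the usual optimality condition.

**Lemma IV.1** (Optimality)**.** *We have $b-Ax^\star\in\partial H(z^\star)$. In particular, $\|Ax^\star-b\|\le\epsilon$, with equality if $z^\star\ne0$.*

*Proof:* Taking $u=z^\star$ in (6) gives

$$0\le D(y)\le2\langle r(y),y-z^\star\rangle-\|r(y)\|^2\le\|y-z^\star\|^2.$$

So $\ell(x_y,y)=\ell(x^\star,y)-\frac L2D(y)$ is differentiable at $y=z^\star$, with gradient $b-Ax^\star$. The claim is now the first-order condition for $z^\star$ to maximize $g$. ∎

The lemma also confirms that $x^\star$ solves the primal problem. It is feasible, and every feasible $x$ satisfies $f_\mu(x)\ge\ell(x,z^\star)-H(z^\star)\ge\ell(x^\star,z^\star)-H(z^\star)=f_\mu(x^\star)$.

**Lemma IV.2** (Monotonicity)**.** *Put $w_k:=\bar z_k-z^\star$ and $s_{k+1}:=y_k^+-z_{k+1}$. For every $k\ge0$,*

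$$\theta_kw_{k+1}+s_{k+1}=\theta_kw_k-r(y_k)\qquad\text{and}\qquad\langle w_{k+1},s_{k+1}\rangle\ge0.\tag{7}$$

*Proof:* Lines 3 and 6 of Algorithm 1 give $s_{k+1}=\theta_k(\bar z_k-\bar z_{k+1})-r(y_k)$, which is the identity. By line 5 and (3),

$$(b-Ax^\star)+Ls_{k+1}=L\theta_k(\bar z_k-\bar z_{k+1})+b-Ax_k\ \in\ \partial H(\bar z_{k+1}).\tag{8}$$

The inequality follows from (8), Lemma IV.1, and the monotonicity of $\partial H$. ∎

## V. The Primal Feasibility Gap

In this section, we state the result and compare it with the original.

### A. The Bound

**Theorem V.1** (Primal error and feasibility gap)**.** *In the setting of Section II, the iterates of Algorithm 1 satisfy, for every $k\ge0$,*

$$\|x_k-x^\star\|\le\frac{2\|A\|\,\|z^\star\|}{\mu(k+2)}.\tag{9}$$

*If the constraint is active, meaning that $\|Ax^\star-b\|=\epsilon$, then*

$$\bigl|\,\|Ax_k-b\|-\epsilon\,\bigr|\le\frac{2\|A\|^2\|z^\star\|}{\mu(k+2)}.\tag{10}$$

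*The constraint is active whenever $z^\star\neq0$. If it is inactive, then every $x_k$ equals the solution $x^\star$.*

Appendix A contains the proof.

### B. The Inactive Case

The activity condition does not appear in [1], but it excludes no instance in which (1) is true. If the constraint is inactive, then $z^\star=0$ and $x_k=x^\star$. For every $k\ge1$, the left side of (1) is then positive while the right side is zero. An example is $f_\mu(x)=x^2/2$ with $A=\mu=\epsilon=1$ and $b=0$.

Thus (1) holds *if and only if* the constraint is active. For the sparse and low-rank regularizers in [1], the exception is the trivial situation $\|b\|<\epsilon$, where the estimator is zero.

### C. Connection to the Original Proof

The argument in [1] uses the duality between strong convexity and smoothness, a Lipschitz bound for the dual gradient, and the resulting quadratic upper bound. It then introduces an extra proximal step and analyzes two cases. One of these squares a one-sided inequality, which is where the inactive case is lost. Finally, it imports the accelerated rate at $y_k$, which carries the main difficulty.

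The present proof uses quadratic growth and the monotonicity of $\partial H$. It has no extra proximal step and no case analysis along the iteration, and the acceleration argument is included in full.

## VI. Conclusion

The feasibility bound of Bruer et al. follows from a stronger statement about the distance to the solution, and that statement has an elementary proof. Their iteration bound [1, Cor. V.1] is consequently valid whenever the constraint is active. The guarantee applies to the iterates that the algorithm already computes, with no averaging or additional minimization.

## Appendix A: Proof of Theorem V.1

Write $r_k:=r(y_k)$ and $\psi_k:=\psi(y_k)$. Define

$$a_k:=\theta_kw_k,\qquad c_k:=(1-\theta_k)s_k,\qquad E_k:=(1-\theta_k)\psi_{k-1}+\|a_k\|^2+\|c_k\|^2.\tag{11}$$

Terms carrying the factor $1-\theta_0=0$ are read as zero, so $c_0=0$ and $E_0=\|z^\star\|^2$. By Lemma IV.2, $\langle a_k,c_k\rangle\ge0$ for all $k$.

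Line 3 of Algorithm 1 gives $y_k-(1-\theta_k)y_{k-1}^+-\theta_kz^\star=a_k-c_k$. Apply Lemma III.1 at $y=y_k$, first with $u=y_{k-1}$ and then with $u=z^\star$. Adding the results with weights $1-\theta_k$ and $\theta_k$, we obtain

$$\psi_k\le(1-\theta_k)\psi_{k-1}+2\langle r_k,\ a_k-c_k-r_k\rangle.\tag{12}$$

We complete the square in (12) in two ways.

*The energy bounds the error.* Adding $\|r_k\|^2$ to both sides gives

$$D(y_k)\le(1-\theta_k)\psi_{k-1}+\|a_k-c_k\|^2-\|a_k-c_k-r_k\|^2\le E_k,\tag{13}$$

where the last step uses $\langle a_k,c_k\rangle\ge0$.

*The energy contracts.* Inequality (12) can also be written as

$$\psi_k+\|a_k-r_k\|^2+\|c_k+r_k\|^2\le E_k.\tag{14}$$

Using (4), then both parts of (7), and then (14), we find

$$\begin{aligned}
E_{k+1}&=(1-\theta_{k+1})\bigl[\psi_k+\|\theta_kw_{k+1}\|^2+(1-\theta_{k+1})\|s_{k+1}\|^2\bigr]\\
&\le(1-\theta_{k+1})\bigl[\psi_k+\|a_k-r_k\|^2\bigr]\\
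&\le(1-\theta_{k+1})E_k.
\end{aligned}\tag{15}$$

Since $1-\theta_{k+1}=\theta_{k+1}^2/\theta_k^2$, it follows that $E_k\le\theta_k^2\|z^\star\|^2$. Together with (5) and (13), this yields

$$\frac\mu L\|x_k-x^\star\|^2\le D(y_k)\le\theta_k^2\|z^\star\|^2.$$

Substituting $L=\|A\|^2/\mu$ and $\theta_k\le2/(k+2)$ proves (9).

If $\|Ax^\star-b\|=\epsilon$, the left side of (10) is at most $\|A\|\,\|x_k-x^\star\|$, and (10) follows. Otherwise Lemma IV.1 forces $z^\star=0$, and (9) gives $x_k=x^\star$. ∎

## Appendix B: The Dual Gap at the Auxiliary Points

This appendix is not needed for Theorem V.1. It shows that the estimate quoted in [1] at the points $y_k$ is true, by keeping the inner products that Appendix A discards.

**Proposition B.1** (Dual gap)**.** *For every $k\ge1$,*

$$g(z^\star)-g(y_k)\le\frac{2L\|z^\star\|^2}{(k+1)^2}.$$

*Proof:* Let $K(y):=\frac2L\bigl[H(y)-H(z^\star)-\langle b-Ax^\star,y-z^\star\rangle\bigr]$. This function is convex, and it is nonnegative by Lemma IV.1. Moreover,

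$$g(z^\star)-g(y)=\tfrac L2\bigl[D(y)+K(y)\bigr].$$

The subgradient inequality for (8) gives $K(\bar z_k)\le2\langle w_k,s_k\rangle$ for $k\ge1$. Retaining this inner product sharpens (13) and (15) to

$$D(y_k)\le E_k-\theta_k(1-\theta_k)K(\bar z_k),\qquad E_{k+1}\le(1-\theta_{k+1})\bigl[E_k-\theta_kK(\bar z_{k+1})\bigr].$$

By convexity, $K(z_{k+1})\le(1-\theta_k)K(z_k)+\theta_kK(\bar z_{k+1})$. The second inequality and induction therefore give

$$E_k+(1-\theta_k)K(z_k)\le\theta_k^2\|z^\star\|^2.$$

Since $D\ge0$ and $K(y_k)\le K(z_k)+\theta_kK(\bar z_k)$, the first inequality now gives

$$(1-\theta_k)\bigl[D(y_k)+K(y_k)\bigr]\le E_k+(1-\theta_k)K(z_k)\le\theta_k^2\|z^\star\|^2.$$

Finally, $\theta_k^2/(1-\theta_k)=\theta_{k-1}^2\le4/(k+1)^2$ by (4). ∎
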